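# On the speed-up of parallel proximal point algorithms: a square-root law up to logarithmic factors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much $p$ processors can speed up the solution of a consistent system of $N\ge2$ monotone equations in an infinite-dimensional Hilbert space. The operators are firmly nonexpansive, for example proximal residuals with a fixed parameter, and each processor evaluates one operator per round. Let $R$ bound the initial distance to the solution set, let $Q=R/\varepsilon$ exceed an absolute constant, and put $n=\max\{1,N/p\}$. We prove that, up to logarithmic factors, $Q^2\sqrt n+nQ$ rounds are necessary and sufficient for a deterministic method to bring every residual below $\varepsilon$. The same holds for randomized methods if $n\le Q^2$. Hence, for $p\le N\le Q^2$, the optimal speed-up is $\sqrt p$ and the optimal product of the numbers of rounds and of evaluations is $NQ^4$, both up to logarithmic factors. The upper bound is attained by a projection method whose outputs converge strongly as $\varepsilon\to0$.

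*Keywords:* monotone operator, proximal point method, parallel computation, oracle complexity, work–depth trade-off.

*Mathematics Subject Classification:* 47H05, 47J25, 65J15, 65Y05, 68Q25.

## 1. Introduction

Feasibility problems and inverse problems with several data sets lead to systems

$$A_i(x)=0,\qquad i=1,\dots,N, \tag{1}$$

in a real Hilbert space $H$, with a nonempty solution set $S$. It is natural to distribute the equations over a cluster. Anh and Chung [1] did so for the projection-proximal point method of Solodov and Svaiter [2], which is related to Haugazeau's algorithm [3]. In their method $N$ processors each take a proximal step, and the farthest of the resulting half-spaces defines the next iterate. They proved strong convergence, and their motivation was to reduce the computational effort. The aim of this article is to determine how large a reduction is possible, for any method and any number of processors.

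We assume that the $A_i:H\to H$ are firmly nonexpansive:

$$\langle A_i(x)-A_i(y),x-y\rangle\ge\|A_i(x)-A_i(y)\|^2,\qquad x,y\in H. \tag{2}$$

This covers both settings of [1]. An inverse-strongly monotone operator satisfies (2) after scaling. If $B_i$ is maximal monotone and $\mu>0$ is fixed, then $A_i=I-(I+B_i/\mu)^{-1}$ satisfies (2), has the same zeros as $B_i$, and costs one proximal step. Every firmly nonexpansive operator arises in this way [4].

A method is given $x_0$, $\varepsilon$ and a bound $R\ge\operatorname{dist}(x_0,S)$. In each *round* it chooses at most $p$ pairs $(i,x)$ and receives the values $A_i(x)$. All other computation is free. It must return an *$\varepsilon$-solution*, that is, a point $\hat x$ with $\max_i\|A_i(\hat x)\|\le\varepsilon$. Let $T_{\rm det}$ be the least number of rounds in which a deterministic method can do this for every such system. Let $T_{\rm ran}$ be the same number for randomized methods that succeed with probability at least $1/2$. Throughout,

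$$Q=R/\varepsilon,\qquad n=\max\{1,N/p\}.$$

For $N=1$ the answer is of order $Q$. Halpern's iteration attains it [5, 6], and Park and Ryu [7] proved the matching lower bound. For systems, inequalities (7) and (8) of [1] show that, with exact proximal steps, $O(Q^2)$ iterations suffice. This gives $O(nQ^2)$ rounds, and we know of no better bound in the literature for the largest residual.

Optimal bounds are known for finite sums of convex functions [8] and of monotone operators [9], and for maxima of convex functions [10]. They do not settle (1): a small residual of $\sum_iA_i$ bounds the individual residuals only through its square root, and $\|A_i(x)\|$ need not be convex. The parallel lower bounds in [11, 12] concern convex minimization.

We prove that, if $\dim H=\infty$, $N\ge2$ and $Q$ exceeds an absolute constant, then

$$c\,\frac{Q^2\sqrt n+nQ}{\ln^4Q}\le T_{\rm det}\le C\,(Q^2\sqrt n+nQ)\ln N, \tag{3}$$

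and that the same bounds hold for $T_{\rm ran}$ when $n\le Q^2$. Here and below, $c$ and $C$ denote positive absolute constants.

Suppose $N\le Q^2$ and ignore logarithms. By (3), the least possible number of rounds is $Q^2$, and the least possible number of evaluations is $\sqrt NQ^2$. One might expect $\sqrt N$ processors to achieve both. They cannot: they need $N^{1/4}Q^2$ rounds. More generally, dividing the number of rounds by any factor forces the number of evaluations up by the same factor.

Section 2 presents the algorithm. Section 3 proves the lower bounds. Section 4 derives (3) and the trade-off between rounds and evaluations.

## 2. Parallel projection method with probes

The method keeps the farthest half-space rule of [1] and retains all selected half-spaces, as in the shrinking projection method [13]. It differs from these methods in two ways.

First, operator $i$ is evaluated at a point shifted towards its own *probe* $u_i$, which follows online gradient descent [14]. Second, the equations are scheduled so that all operators are evaluated at nearly the same point on average. The schedule uses an exponential potential and a greedy ordering, two devices from vector balancing (see [15, 16]). The final averaging estimate is of the type used for enlargements of monotone operators [17].

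Put $E(z)=\|z-x_0\|^2$. We begin with two elementary facts.

**Lemma 2.1.** *Let $\Omega\supset\Omega'\supset S$ be closed convex sets, $z=P_\Omega x_0$ and $z'=P_{\Omega'}x_0$. Then*

$$\|z'-z\|^2\le E(z')-E(z),\qquad E(z')\le\operatorname{dist}(x_0,S)^2. \tag{4}$$

*Proof.* Since $z'\in\Omega$, we have $\langle z'-z,z-x_0\rangle\ge0$, which is the first inequality. The second follows from $S\subset\Omega'$. ∎

**Lemma 2.2.** *Let $v_1,\dots,v_B\in H$ have sum zero and norms at most $b$. They can be ordered so that each has a nonpositive inner product with the sum of its predecessors. Fix such an order and put $h=\lceil\sqrt B\rceil$. If points $z_k$ and numbers $E_k$ satisfy $\|z_l-z_k\|^2\le E_l-E_k$ for $k\le l$, then*

$$\Big|\sum_k\langle v_k,z_k\rangle\Big|\le2bh^{3/2}\Delta,\qquad\text{where }\Delta=(E_B-E_1)^{1/2}.$$

*Proof.* The vectors not yet chosen add up to minus the current partial sum, so one of them is always admissible. Each step increases the squared norm of the partial sum by at most $b^2$. Hence all partial sums have norm at most $bh$.

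Split the indices into at most $h$ consecutive groups of size at most $h$, and let $\zeta_r$ be the first point of group $r$. By the Cauchy–Schwarz inequality, the diameters of the groups add up to at most $\sqrt h\,\Delta$, and so do the distances $\|\zeta_{r+1}-\zeta_r\|$. Replacing each $z_k$ by the first point of its group therefore changes the sum by at most $bh\sqrt h\,\Delta$. Summation by parts bounds the new sum by the same quantity. ∎

Choose an integer $L$ with $4\le L\le4\sqrt n$, and set

$$\rho=\frac{\varepsilon}{85},\quad \ell=\lceil\ln(eN)\rceil,\quad M=L\ell,\quad D=L\rho,\quad\theta=\frac{\rho}{\sqrt L},\quad\varphi(d)=\exp\sqrt{1+\|d\|^2/D^2}.$$

**Algorithm 2.1.** Start with $\Omega=H$ and $z=x_0$.

- *Phase.* Put $z^0=z$, and $u_i=z^0$, $d_i=0$ for all $i$. Let $\mathcal B$ be the closed ball of radius $D$ about $z^0$. Perform $M$ sweeps, return the average $\hat x$ of the $M$ sweep means, and stop.

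- *Sweep.* Put $\Phi=\sum_i\varphi(d_i)$ and form a list containing each index $i$ exactly $m_i=\lceil N\varphi(d_i)/\Phi\rceil$ times. Cut it into batches $k=1,\dots,B$ of $\min\{p,N\}$ entries, the last possibly shorter. Let $w_{ik}$ be the number of occurrences of $i$ in batch $k$, divided by $m_i$. Put
$$b_k=\sum_iw_{ik}\nabla\varphi(d_i),\qquad v_k=b_k-\frac1B\sum_lb_l.$$
Process the batches in the order of Lemma 2.2. If batch $k$ is accepted at $z=z_k$, the sweep mean is $\bar x=B^{-1}\sum_kz_k$. At the end of the sweep, add $\sum_kw_{ik}z_k-\bar x$ to $d_i$.

- *Round.* For each $i$ in the current batch $k$, compute in parallel
$$y_i=\frac{Lz+u_i}{L+1},\qquad g_i=A_i(y_i),\qquad H_i=\{x:\langle g_i,y_i-x\rangle\ge\|g_i\|^2\}.$$
If $\operatorname{dist}(z,H_i)\le\theta$ for all these $i$, *accept* the batch and replace each of these $u_i$ by $P_{\mathcal B}(u_i-Lw_{ik}g_i)$. Otherwise *reject* it: intersect $\Omega$ with the farthest $H_i$ and put $z=P_\Omega x_0$. If now $E(z)>E(z^0)+D^2$, abandon the phase and start a new one. If not, repeat the round with the same batch.

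By (2), every $H_i$ contains $S$, so Lemma 2.1 applies to all values of $z$. In particular, $z\in\mathcal B$ as long as a phase lasts. The list has at most $2N$ entries, so $B\le3n$. Also $\sum_kw_{ik}=1$ for every $i$.

**Lemma 2.3.** *At the end of a completed phase, $\|d_i\|\le40\ell D$ for all $i$.*

*Proof.* Direct differentiation gives $\|\nabla\varphi\|\le\varphi/D$ and $\nabla^2\varphi\preceq(2\varphi/D^2)I$. Hence, for $\|\xi\|\le D$,

$$\varphi(d+\xi)\le\varphi(d)+\langle\nabla\varphi(d),\xi\rangle+e\,\varphi(d)\|\xi\|^2/D^2.$$

Consider one sweep and put $\Delta^2=E(z_B)-E(z_1)$. By (4), the increments $\xi_i=\sum_kw_{ik}z_k-\bar x$ satisfy $\|\xi_i\|\le\Delta\le D$.

Each entry of the list contributes a vector of norm at most $\Phi/(DN)$ to its $b_k$. Thus $\|v_k\|\le2\Phi/(Dn)$. Since $\lceil\sqrt B\rceil^2\le12n$, Lemma 2.2 gives

$$\sum_i\langle\nabla\varphi(d_i),\xi_i\rangle=\sum_k\langle v_k,z_k\rangle\le\frac{26\,\Phi\Delta}{Dn^{1/4}}.$$

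So the sweep increases $\ln\Phi$ by at most $26\Delta/(Dn^{1/4})+e\Delta^2/D^2$.

Over the whole phase, $\sum\Delta^2\le D^2$, and therefore $\sum\Delta\le\sqrt M\,D\le2\sqrt\ell\,n^{1/4}D$. Initially $\Phi=eN$. Since $\ell\ge2$, at the end we have $\ln\Phi\le\ell+52\sqrt\ell+e\le40\ell$. Finally, $\|d_i\|\le D\ln\Phi$. ∎

**Lemma 2.4.** *The output of a completed phase is an $\varepsilon$-solution.*

*Proof.* Fix $i$. The sums below run over the accepted batches of the phase that contain $i$. We write $w,z,u,y,g$ for the corresponding quantities, with $u$ taken before its update. Thus $\sum w=M$.

Acceptance means that $\langle g,z-y\rangle+\|g\|^2\le\theta\|g\|$. Since $y-u=L(z-y)$, it follows that

$$\langle g,y-u\rangle\le L\big(\theta\|g\|-\|g\|^2\big)\le L\big(\theta^2-\tfrac34\|g\|^2\big). \tag{5}$$

As $\hat x\in\mathcal B$, the updated probe $u^+$ satisfies

$$2Lw\langle g,u-\hat x\rangle\le\|u-\hat x\|^2-\|u^+-\hat x\|^2+L^2w^2\|g\|^2.$$

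Sum these inequalities, use $w\le1$, and add (5) with weights $w$. This gives

$$\sum w\langle g,y-\hat x\rangle\le\frac{D^2}{2L}+LM\theta^2-\frac L4\sum w\|g\|^2\le2M\rho^2-\sum w\|g\|^2. \tag{6}$$

Put $\bar y=M^{-1}\sum wy$. We have $M^{-1}\sum wz-\hat x=d_i/M$ and $\|y-z\|\le2D/(L+1)$. Lemma 2.3 therefore yields $\|\bar y-\hat x\|\le42\rho$.

Let $\hat g=A_i(\hat x)$. By (2) and (6),

$$\frac M2\|\hat g\|^2\le\sum w\big(\|\hat g-g\|^2+\|g\|^2\big)\le M\langle\hat g,\hat x-\bar y\rangle+2M\rho^2.$$

Thus $\|\hat g\|^2\le84\rho\|\hat g\|+4\rho^2$, and so $\|\hat g\|\le85\rho=\varepsilon$. ∎

**Theorem 2.1.** *Let (2) hold, $S\ne\emptyset$, $N\ge2$ and $Q\ge4$. With $L=\min\{\lfloor4\sqrt n\rfloor,\lceil Q\rceil\}$, Algorithm 2.1 returns an $\varepsilon$-solution within*

$$C\,(Q^2\sqrt n+nQ)\ln N$$

*rounds. For any admissible choice of $L$, its outputs converge strongly to $P_Sx_0$ as $\varepsilon\to0$.*

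*Proof.* By (4), each rejection increases $E(z)$ by more than $\theta^2$. So there are at most $R^2/\theta^2=85^2LQ^2$ rejections. There are at most $1+R^2/D^2$ phases, each with at most $3nM$ accepted rounds. The total number of rounds is therefore at most

$$85^2LQ^2+3n\ell\,\big(L+85^2Q^2/L\big).$$

For the stated $L$ this gives the claimed bound, and Lemma 2.4 applies to the output.

The output is an average of iterates, so $\|\hat x-x_0\|\le\|P_Sx_0-x_0\|$ by (4). The $A_i$ are continuous and monotone, hence their graphs are sequentially weakly–strongly closed [4]. Thus every weak cluster point of the outputs as $\varepsilon\to0$ lies in $S$. The norm inequality identifies it with $P_Sx_0$ and makes the convergence strong. ∎

## 3. Lower bounds for parallel methods

In this section $\dim H=\infty$, $N\ge2$ and $x_0=0$. We use Kirszbraun's theorem [18]: a nonexpansive map from a subset of a Euclidean space into another Euclidean space has a nonexpansive extension to the whole space. Shift chains as hard instances appear in [7]. The idea of tracking revealed coordinates and hiding the others by a random embedding comes from [8, 19].

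We first describe the construction informally. A method must discover a sequence of *checkpoints*, which are equal at the solution. Constraints between neighbouring checkpoints are too weak, because they let an approximate solution decay slowly along the sequence. We therefore add a test for each dyadic interval, which prevents errors from accumulating across it.

Each test belongs to one secret operator. Every operator has a short *private chain* of coordinates, and the secret one can be recognized by following its chain to the end. The private chains of the other operators are fed through one long *shared chain*, in such a way that they vanish at the solution. They cost the method many evaluations but add nothing to $R$. The shared chain does add to $R$, but it can be followed only one step per round, however many processors are used.

The following lemma provides the junctions between the chains. We write $u_+=\max\{u,0\}$.

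**Lemma 3.1.** *Let $a>0$, $0<\gamma\le1/4$ and $0<\delta\le1/10$. Put $\beta=\delta a\sqrt\gamma$ and $f=(1-\gamma^2,\ \gamma,\ \gamma\sqrt{1-\gamma^2})$. There are nonexpansive maps $F_0:\mathbb R^2\to\mathbb R^3$ and $F_1:\mathbb R^3\to\mathbb R^4$ such that, for all real $u$,*

$$F_0(u,0)=u_+f,\qquad F_0(a,\gamma a)=(a,\gamma a,0),$$
$$F_1(u,0,0)=(u_+f,0),\qquad F_1(a,\gamma a,a)=(a,\gamma a,a,0),$$

*and the last component of $F_1$ equals $\beta$ on the set*

$$\mathcal D=\{(u,\eta,o):\ u\ge a/2,\ \ \delta a\le u-o\le u/2\}.$$

*Proof.* Put $\kappa=\gamma\delta a$, and on $\mathcal D$ prescribe

$$F_1(u,\eta,o)=(u-\kappa,\ \eta_+,\ o+\kappa,\ \beta).$$

By Kirszbraun's theorem, it suffices to check nonexpansiveness on the prescribed points. A point of the first axis with negative coordinate has the same image as the origin, and it is farther than the origin from every prescribed point off the axis. So only axis points with coordinate $w\ge0$ need attention.

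We have $\|f\|=1$, $\langle f,(1,\gamma,0)\rangle=1$ and $\langle f,(1,\gamma,1)\rangle\ge1$. These relations settle all pairs that do not involve $\mathcal D$. Pairs inside $\mathcal D$ are immediate.

On $\mathcal D$ we have

$$2\kappa^2+\beta^2=\gamma\delta^2a^2(2\gamma+1)\le2\kappa\delta a\le2\kappa(u-o). \tag{7}$$

Expanding squares, (7) shows that $F_1$ does not increase the distance from a point of $\mathcal D$ to $(a,\gamma a,a)$. It also gives $\|F_1(u,\eta,o)\|\le\|(u,\eta,o)\|$.

For the pair formed by a point of $\mathcal D$ and $(w,0,0)$, it remains to check that $\langle(u-\kappa,\eta_+,o+\kappa),f\rangle\ge u$. Since $o\ge u/2\ge a/4$, we have $\gamma^2u\le0.5\gamma o$ and $\kappa\le0.4\gamma o$. The difference of the two sides is therefore at least

$$\gamma\sqrt{1-\gamma^2}\,o-\gamma^2u-\kappa\ge(0.96-0.9)\gamma o\ge0.\qquad∎$$

**The operators.** Fix an integer $J\ge0$ and set

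$$\nu=\lceil n\rceil,\quad\gamma=\frac1{4\sqrt\nu},\quad\delta=\frac1{10(J+1)},\quad a=\frac{5\varepsilon}{\delta\sqrt\gamma},\quad m=2(J+1),$$

so that $\beta=5\varepsilon$. A *block* of level $j\in\{0,\dots,J\}$ is an interval $I=[s,t]\subset[0,2^J]$ with $t-s=2^j$ and $s$ divisible by $2^j$. Each block has a *label* $\lambda(I)\in\{1,\dots,N\}$. We work in a Euclidean space with the following coordinates:

- checkpoints $c_0,\dots,c_{2^J}$;
- one *witness* $v$ for each block, and one further witness for the start;
- for each block of level $j\ge1$, a shared chain $\eta$ of length $\nu2^j$ and private chains $\xi^1,\dots,\xi^N$ of length $2^j$.

Let $V$ be the linear isometry that replaces each checkpoint $c$ by $m$ copies of $c/\sqrt m$. Each block $[s,t]$ receives its own copy $u$ of $c_s$ and its own copy $o$ of $c_t$. The start receives a copy $u$ of $c_0$. There are enough copies for this.

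Define $U_i=V^*\widetilde U_iV$, where $\widetilde U_i$ acts as follows. Primes denote outputs, and coordinates not mentioned are unchanged.

- *Start.* Put $u'=a$. Put $v'=u-a$ if $i=1$, and $v'=0$ otherwise.
- *Level 0.* If $i=\lambda(I)$, put $u'=o'=(u+o)/2$ and $v'=(u-o)/\sqrt2$. Otherwise put $v'=0$.
- *Level $j\ge1$.* Shift the chains $\eta$ and $\xi^i$ forward: $\eta'_{k+1}=\eta_k$ and $\xi^{i\,\prime}_{k+1}=\xi^i_k$. Further, put
$$\begin{aligned}(u',\eta_1',\xi_1^{i\,\prime})&=F_0(u,\eta_{\rm last}),&v'&=0,&&\text{if }i\ne\lambda(I),\\(u',\eta_1',\xi_1^{i\,\prime},v')&=F_1(u,\eta_{\rm last},o),&o'&=\xi^i_{\rm last},&&\text{if }i=\lambda(I).\end{aligned}$$

Each input enters at most one of these nonexpansive maps, so $U_i$ is nonexpansive.

All $U_i$ fix the following point $x^*$. Its checkpoints equal $a\sqrt m$, its shared chains equal $\gamma a$, the chain $\xi^{\lambda(I)}$ of each block equals $a$, and all other coordinates vanish. Counting coordinates gives

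$$\|x^*\|^2\le2^Ja^2\Big(4(J+1)+\frac{17}{16}J\Big)\le6\cdot10^4\,(J+1)^3\,2^J\sqrt\nu\,\varepsilon^2. \tag{8}$$

**Lemma 3.2.** *If the last checkpoint of $y$ is zero, then $\|U_iy-U_{i'}y\|\ge\beta$ for some $i,i'$.*

*Proof.* For each witness, some operator outputs zero there, because $N\ge2$. It therefore suffices to find a witness output of modulus at least $\beta$. Suppose there is none, and put $u_t=c_t/\sqrt m$. The start gives $u_0\ge a-\delta a$.

We claim that for every block $[s,t]$ of level $j$,

$$u_s\ge a/2+j\delta a\quad\Longrightarrow\quad u_t\ge u_s-\delta a.$$

For $j=0$, the witness gives $|u_s-u_t|<\sqrt2\,\beta\le\delta a$.

For $j\ge1$, apply the claim to the two halves of the block in turn. We obtain $u_s-u_t\le2\delta a\le u_s/2$. If also $u_s-u_t\ge\delta a$, the argument of $F_1$ lies in $\mathcal D$, and the witness output is $\beta$. This is excluded, which proves the claim.

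Since $u_0\ge a/2+J\delta a$, the claim for $[0,2^J]$ gives $u_{2^J}\ge a-2\delta a>0$, a contradiction. ∎

**Revealed coordinates.** Given the indices evaluated in each round, we define a *frontier* $r_k$ after round $k$, starting from $r_0=0$. A block $[s,t]$ is *finished* if $t\le r_k$, and *active* if $s\le r_k<t$. Each level has at most one active block.

An active block has an *age*, the number of rounds performed while it was active. It also has a *counter* for each $i$, the number of those rounds in which operator $i$ was evaluated. At the end of a round, an active block of level $j$ is

- *solved by age* if $j\ge1$ and its age has reached $\nu2^j$;
- *solved by label* if the counter of its label has reached $2^j$.

The frontier then moves to the largest right endpoint of a solved block, if there is one.

The set $\mathcal K_k$ of *revealed* coordinates consists of all witnesses, the checkpoints up to $r_k$, all chains of finished blocks, and initial segments of the chains of active blocks. For a shared chain, the length of this segment is the age. For $\xi^i$, it is the counter of $i$, capped at the length of the chain. The sets $\mathcal K_k$ increase with $k$.

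**Lemma 3.3.** *Let operator $i$ be evaluated in round $k+1$ at a point $y$ supported in $\mathcal K_k$. Then $U_iy$ is supported in $\mathcal K_{k+1}$. On each block that is unfinished after round $k$, the output is given by the rule for $i\ne\lambda(I)$, except for an active block of level $0$ with $i=\lambda(I)$.*

*Proof.* All coordinates of a finished block are revealed. On a block with $s>r_k$, all inputs other than the witness vanish, and so all outputs vanish.

On an active block of level $j\ge1$, we have $\eta_{\rm last}=o=\xi^{\lambda(I)}_{\rm last}=0$. By Lemma 3.1, both rules then give $(u',\eta'_1,\xi_1^{i\,\prime})=u_+f$ and $o'=v'=0$. The supports of $\eta$ and $\xi^i$ advance by at most one place.

An active block of level $0$ has $o'=0$ unless $i=\lambda(I)$, and in that case it is solved in this round. ∎

Call a deterministic strategy *restricted* if in round $k+1$ it evaluates at most $p$ values $U_iy$, each with $y$ supported in $\mathcal K_k$. Its choices may depend on the earlier answers and revealed sets.

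**Lemma 3.4.** *If the labels are independent and uniformly distributed, every restricted strategy satisfies*

$$\mathbb E\,r_K\le3(J+1)K/n.$$

*Proof.* The frontier is at most the total length of the solved blocks. At most $K/(\nu2^j)$ blocks of level $j$ are solved by age, so such blocks contribute at most $JK/n$ in all.

For a block $I$ of level $j$, let $Z_I$ be the number of its counters that reach $2^j$ in the first $K$ rounds. At most $N/n$ distinct operators are evaluated per round. Hence

$$\sum_{I\text{ of level }j}Z_I\le\frac{NK}{n2^j}. \tag{9}$$

Fix all labels except $\lambda(I)$. Consider the auxiliary run in which $I$ has no label, stopped when $I$ is finished or after $K$ rounds. Let $i_1,\dots,i_q$ be the indices whose counters for $I$ reach $2^j$ in this run, in order of occurrence, with ties broken arbitrarily.

By Lemma 3.3, the true run agrees with the auxiliary run up to and including the queries of the round in which the counter of $\lambda(I)$ reaches $2^j$. If that never happens, they agree until the auxiliary run stops.

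So $I$ is solved by label with conditional probability $q/N$. Moreover, $Z_I\ge l$ if $\lambda(I)=i_l$, and $Z_I=q$ if $\lambda(I)$ is not in the list. The conditional mean of $Z_I$ is thus at least

$$\frac{q(q+1)}{2N}+\frac{q(N-q)}N\ge\frac q2.$$

It follows that $I$ is solved by label with probability at most $2\,\mathbb EZ_I/N$. By (9), such blocks contribute at most $2K/n$ per level to $\mathbb E\,r_K$. ∎

We now pass from restricted strategies to arbitrary methods.

**Theorem 3.1.** *If $\dim H=\infty$, $N\ge2$, $Q\ge2\cdot10^5$ and $n\le Q^2$, then*

$$T_{\rm ran}\ge c\,\frac{Q^2\sqrt n}{\ln^4Q}.$$

*Proof.* Let $J$ be the largest integer with

$$2^J(J+1)^3\le\frac{Q^2}{12\cdot10^4\sqrt\nu}.$$

The hypotheses ensure that $J\ge0$, and (8) gives $\|x^*\|^2\le R^2/2$. Consider a method that uses $K$ rounds, where

$$K\le\frac{n2^J}{12(J+1)}. \tag{10}$$

By the maximality of $J$, the right-hand side is at least $cQ^2\sqrt n/\ln^4Q$. We show that the method succeeds with probability at most $1/3$ on some system.

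*Step 1: making small coordinates invisible.* Add coordinates $\omega_1,\dots,\omega_{K+1}$, and put $\sigma=R/\sqrt{2(K+1)}$. Define

$$\widehat U_i(y,\omega)=(U_iy,\ \sigma,\omega_1,\dots,\omega_K).$$

These maps are nonexpansive and fix $z^*=(x^*,\sigma,\dots,\sigma)$, and $\|z^*\|\le R$. Include $\omega_1,\dots,\omega_k$ in $\mathcal K_k$.

Put $\tau=\sigma^2/(2\|z^*\|_1)$, which does not depend on the labels and is less than $\sigma$. Let $\Theta$ apply the nonexpansive function $t\mapsto\operatorname{sign}(t)(|t|-\tau)_+$ to each coordinate. Then

$$\|\Theta z-z^*\|^2\le\|z-z^*\|^2+2\tau\|z^*\|_1=\|z-z^*\|^2+\sigma^2.$$

On the slab $|\omega_{K+1}|\le\tau$, the last coordinate of $\Theta z$ is zero. Since $\widehat U_i$ ignores that coordinate, on the slab we have

$$\|\widehat U_i\Theta z-z^*\|^2\le\|\Theta z-z^*\|^2-\sigma^2\le\|z-z^*\|^2.$$

By Kirszbraun's theorem, there is a nonexpansive map $U_i'$ that equals $\widehat U_i\Theta$ on the slab and fixes $z^*$.

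*Step 2: embedding in $H$.* Take an orthonormal family $e_{\alpha,l}$ in $H$, where $\alpha$ runs over the coordinates and $1\le l\le\Lambda$. Choose the labels and indices $l_\alpha$ independently and uniformly. Let $\iota$ be the linear isometry that sends the $\alpha$-th unit vector to $e_{\alpha,l_\alpha}$. With $P$ the projection onto the ball of radius $R$ about $0$, put

$$A_i(x)=\tfrac12\big(x-\iota U_i'(\iota^*Px)\big).$$

These operators satisfy (2) and vanish at $\iota z^*$.

*Step 3: the ideal run.* Fix the random seed of the method. In the *ideal run*, a query $(i,x)$ in round $k+1$ receives the answer

$$\tfrac12\big(x-\iota\widehat U_i(\Pi_k\Theta\iota^*Px)\big),$$

where $\Pi_k$ sets the coordinates outside $\mathcal K_k$ to zero. For fixed $(l_\alpha)$, this is a restricted strategy. By Lemma 3.4, (10) and Markov's inequality, $r_K=2^J$ with probability at most $1/4$.

By Lemma 3.3, the first $k$ ideal rounds depend on $(l_\alpha)$ only through the indices with $\alpha\in\mathcal K_k$. Conditionally on those indices and on the labels, the remaining indices are independent and uniform.

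Call a point $x$ chosen after round $k$ *bad* if $|\langle Px,e_{\alpha,l_\alpha}\rangle|>\tau$ for some $\alpha\notin\mathcal K_k$. By Bessel's inequality, at most $R^2/\tau^2$ members of the orthonormal family have an inner product of this size with $Px$. So the probability that some query or the output is bad is at most

$$\frac{(pK+1)R^2}{\tau^2\Lambda},$$

which is at most $1/12$ for large $\Lambda$.

*Step 4: conclusion.* With probability at least $2/3$, no point is bad and $r_K<2^J$. On this event the real run coincides with the ideal one. For the output $\hat x$, the point $\iota^*P\hat x$ lies in the slab, and the last checkpoint of $\Theta\iota^*P\hat x$ is zero. Lemma 3.2 gives $\|A_i(\hat x)-A_{i'}(\hat x)\|\ge\beta/2$ for some $i,i'$. Hence some residual is at least $\beta/4>\varepsilon$.

Averaging over the seed, we find one system on which the success probability is at most $1/3$. ∎

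For large $n$ we need a second bound. It adapts the deterministic argument of Woodworth and Srebro [8].

**Theorem 3.2.** *If $\dim H=\infty$, $N\ge8p$ and $Q\ge3$, then $T_{\rm det}>\lfloor Q/3\rfloor\,\lfloor N/(8p)\rfloor$.*

*Proof.* Put $q=\lfloor Q/3\rfloor$ and $a=R/\sqrt q$. Divide the rounds into stages $t=0,\dots,q-1$ of $\lfloor N/(8p)\rfloor$ rounds each. At the end of stage $t$, choose a unit vector $e_{t+1}$ orthogonal to $e_1,\dots,e_t$ and to all points queried so far. Choose $e_q$ orthogonal to the output $\hat x$ as well. Put

$$h_0(x)=\langle x,e_1\rangle-a,\qquad h_t(x)=\langle x,e_{t+1}-e_t\rangle\quad(1\le t<q).$$

Assign the equation $h_t=0$ to each index $i\equiv t\pmod2$ that is not evaluated in stage $t$. There are at least $\lfloor N/2\rfloor-N/8\ge N/4$ such indices. Let $A_i$ be the identity minus the projection onto the affine set defined by the equations assigned to $i$. All $A_i$ vanish at $a\sum_te_t$, which has norm $R$.

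The equations assigned to one index have mutually orthogonal normals, and a query in stage $t$ satisfies all equations of later stages. So its answer depends only on equations of earlier stages, and the construction is consistent.

Finally, $\sum_th_t(\hat x)=-a$, so

$$\frac1N\sum_i\|A_i(\hat x)\|^2\ge\frac18\sum_th_t(\hat x)^2\ge\frac{R^2}{8q^2}>\varepsilon^2.\qquad∎$$

## 4. Optimal speed-up and the trade-off between rounds and work

**Theorem 4.1.** *Let $\dim H=\infty$, $N\ge2$, $p\ge1$ and $Q\ge2\cdot10^5$. For consistent systems (1) satisfying (2),*

$$c\,\frac{Q^2\sqrt n+nQ}{\ln^4Q}\le T_{\rm det}\le C\,(Q^2\sqrt n+nQ)\ln N.$$

*If $n\le Q^2$, the same bounds hold for $T_{\rm ran}$.*

*Proof.* We have $T_{\rm ran}\le T_{\rm det}$, and Theorem 2.1 gives the upper bound. If $n\le Q^2$, then $nQ\le Q^2\sqrt n$ and Theorem 3.1 gives the lower bound. If $n>Q^2$, then $nQ>Q^2\sqrt n$ and Theorem 3.2 gives it. ∎

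Varying the number of processors during the run does not avoid the square-root law.

**Theorem 4.2.** *Let $\dim H=\infty$, $Q\ge2\cdot10^5$ and $2\le N\le Q^2$. Suppose that a randomized method uses at most $T$ rounds, of arbitrary and adaptively chosen sizes, and at most $W$ evaluations in all. If it returns an $\varepsilon$-solution with probability at least $1/2$ for every system satisfying (2) and $\operatorname{dist}(x_0,S)\le R$, then*

$$T\ge\frac{c\,Q^2}{\ln^4Q},\qquad WT\ge\frac{c\,NQ^4}{\ln^8Q}.$$

*Conversely, for every $1\le p\le N$, Algorithm 2.1 with $L$ as in Theorem 2.1 achieves*

$$T\le CQ^2\sqrt{N/p}\,\ln N,\qquad WT\le CNQ^4\ln^2N.$$

*Proof.* Discarding empty rounds, we may assume $T\le W$. Theorem 3.1 excludes $T=0$. Put $p=\lceil W/T\rceil\le2W/T$. As in Brent's scheduling argument [20], split each round into rounds of at most $p$ evaluations. This produces at most $T+W/p\le2T$ rounds. Theorem 3.1 now gives

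$$2T\ge\frac{c\,Q^2}{\ln^4Q}\,\max\Big\{1,\frac{NT}{2W}\Big\}^{1/2},$$

which implies both lower bounds. The converse follows from Theorem 2.1 and $W\le pT$. ∎

Table 4.1 summarizes these results.

**Table 4.1.** Orders of complexity for $2\le N\le Q^2$, with logarithmic factors omitted.

| Processors | Rounds, bound from [1] | Optimal rounds | Evaluations at that speed |
|---|---|---|---|
| $1$ | $NQ^2$ | $N^{1/2}Q^2$ | $N^{1/2}Q^2$ |
| $\sqrt N$ | $N^{1/2}Q^2$ | $N^{1/4}Q^2$ | $N^{3/4}Q^2$ |
| $p\le N$ | $(N/p)Q^2$ | $(N/p)^{1/2}Q^2$ | $(Np)^{1/2}Q^2$ |
| $N$ | $Q^2$ | $Q^2$ | $NQ^2$ |

**Remark 4.1.** The lower bounds also hold for proximal steps on single-valued continuous monotone operators, the class used in Section 2 of [1], provided the parameter $\mu$ is fixed and accuracy is measured by the proximal residual. Indeed, if $A_i$ satisfies (2), then $B_i=\mu\big((I-A_i/2)^{-1}-I\big)$ is everywhere defined, Lipschitz and monotone. Its proximal residual is $A_i/2$, so only the constants change.

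## 5. Conclusion

For $2\le N\le Q^2$ firmly nonexpansive equations in infinite dimension and large $Q$, the best speed-up obtainable from $p\le N$ processors is $\sqrt p$, up to logarithmic factors. In this range the method of [1] with exact proximal steps is nearly optimal when every equation has its own processor. With fewer processors, Algorithm 2.1 improves its bound by a factor of order $\sqrt{N/p}/\ln N$, and no deterministic or randomized method can do substantially better.

Three questions remain open. The logarithmic gap in Theorem 4.1 leaves the speed-up undetermined when $p$ is below a power of $\ln Q$. The randomized complexity for $n>Q^2$ is not determined. Finally, we count only operator evaluations, and it would be useful to attain the same bound without storing all selected half-spaces.
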